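\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\newcommand{\st}{\succeq_{\mathrm{st}}}
\newcommand{\mlr}{\succeq_{\mathrm{MLR}}}

\begin{document}
\title{Short Proofs of Threshold Structure and Indexability for
Collapsing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collapsing bandit is a restless bandit whose state is seen only when it is
played. For three states, Meshram, Krishna and Kaza recently gave a
sufficient condition for a threshold type optimal policy and a sufficient
condition for Whittle indexability. We give short, self-contained proofs of
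both theorems, for any finite number of states and under weaker hypotheses.
The threshold theorem follows from one induction on the linear pieces of the
value function.

The indexability theorem assumes that the subsidy sensitivity is Lipschitz in
the belief. A maximum principle at a single subsidy shows that this
hypothesis alone gives indexability, for every discount factor. It also shows
that the hypothesis holds only when the Whittle index is constant. The
further claim of those authors that their criterion is valid without this
hypothesis is false. For every discount factor above $1/2$ we exhibit a
three-state arm that meets their conditions on rewards and transitions and is
not indexable.
\end{abstract}

\section{Introduction}

In health care outreach, channel selection and machine maintenance, a planner
often learns the condition of a process only by attending to it. Such
problems are modeled by collapsing bandits, a class of partially observable
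restless multi-armed bandits. Whittle's relaxation \cite{Whittle} replaces the
budget constraint by a subsidy for resting, so that each arm can be studied
alone. Two questions then arise. Is the optimal action monotone in the
belief? Is it monotone in the subsidy? The first property is threshold
structure, and the second is indexability.

The two main theorems of Meshram, Krishna and Kaza
\cite[Theorems 1 and 4]{MKK} address these questions for three-state arms.
This paper derives both directly from the Bellman equation, without using any
lemma of \cite{MKK}.

\subsection{Related Work}

Two-state arms were analyzed by Liu and Zhao \cite{LZ}, and with
action-dependent transitions by Mate et al.\ \cite{Mate}. For more states,
Liu \cite{Liu} proved indexability for discount factors $\beta\le1/2$ when
the transitions do not depend on the action. Akbarzadeh and Mahajan
\cite[Proposition 2]{AM} gave several criteria for fully observed arms, one
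of which is $\beta<1/2$.

The closest work is \cite{MKK}. Its threshold theorem combines Lovejoy's
monotonicity theorem \cite{Lovejoy}, a separate induction for a Lipschitz
constant of the value function, and several $\ell_1$ estimates for ordered
beliefs. The companion paper \cite{KMK} applies that method to thresholds in
the opposite direction. For indexability, \cite{MKK} bounds the subsidy
derivative of the action advantage from below at every subsidy. That step is
short where derivatives exist. The remaining subsidies are treated with
subdifferentials, the Hausdorff distance and absolute continuity.

Our tools are classical. Writing the value function as a maximum of linear
functions is due to Smallwood and Sondik \cite{SS}. Monotonicity of their
coefficient vectors was studied by Albright \cite{Albright}, and
Krishnamurthy \cite[Theorem 4.3]{Kri} deduced it from Lovejoy's theorem for
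up to three states. First-order stochastic dominance was used in partially
observed control by White \cite{White}, and the contraction of spans goes
back to Dobrushin \cite{Dob}. The subsidy at which always playing ceases to
be optimal is the starting point of adaptive greedy index algorithms
\cite{NM,AM}.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove the threshold theorem with the same constant
(Theorem~\ref{thm:threshold}). One invariant set of vectors replaces both the
monotonicity theorem and the Lipschitz lemma. Total positivity is not needed.
\item We prove the indexability theorem as stated in \cite{MKK}, that is,
under its Lipschitz hypothesis (Theorem~\ref{thm:index}). The proof looks at
one subsidy. It needs neither the value of the Lipschitz constant nor the
restriction on the discount factor.
\item Lemma 6 of \cite{MKK} asserts that the Lipschitz hypothesis always
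holds, which would make the indexability criterion unconditional. We do not
prove this, because the lemma and the unconditional criterion are both false
(Corollary~\ref{cor:constant} and Proposition~\ref{prop:beta}).
\end{enumerate}

Section~\ref{sec:model} fixes the model. Threshold policies are treated in
Section~\ref{sec:single} and indexability in Section~\ref{sec:index}.
Section~\ref{sec:example} gives a numerical counterexample and
Section~\ref{sec:conclusion} concludes. The two main proofs do not depend on
the appendices.

\section{Mathematical Model}\label{sec:model}

An arm has states $0,\dots,M-1$; the case of \cite{MKK} is $M=3$. Action $0$
is passive and action $1$ is active. Action $a$ has transition matrix $P^a$
and reward vector $r^a\in\mathbb R^M$, and we put $d=r^0-r^1$. The discount
factor is $\beta\in(0,1)$.

\subsection{Belief Update}

A belief $\omega$ is a point of the probability simplex
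$\Pi\subset\mathbb R^M$, whose vertices are $e_0,\dots,e_{M-1}$. The passive
action reveals nothing and leads to $\tau(\omega)=(P^0)^\top\omega$. The
active action reveals state $i$ with probability $\omega_i$ and leads to
$\Gamma_i$, the $i$th row of $P^1$.

\subsection{Problem Formulation}

With a subsidy $\lambda\in\mathbb R$ for the passive action, the optimal
discounted reward $V^\lambda$ satisfies
\begin{align}
Q^\lambda(\omega,0)&=\omega\cdot r^0+\lambda+\beta V^\lambda(\tau(\omega)),
\label{eq:Q0}\\
Q^\lambda(\omega,1)&=\omega\cdot r^1+\beta\sum_i\omega_iV^\lambda(\Gamma_i),
\label{eq:Q1}\\
V^\lambda(\omega)&=\max\{Q^\lambda(\omega,0),Q^\lambda(\omega,1)\}.
\label{eq:V}
\end{align}
The advantage of the passive action is
\[
\Delta(\omega,\lambda)=Q^\lambda(\omega,0)-Q^\lambda(\omega,1).
\]
The Bellman operator is a contraction in the supremum norm. Hence $V^\lambda$
is the only bounded solution of \eqref{eq:Q0}--\eqref{eq:V}, and value
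iteration started from zero converges to it. The value of each policy is
affine in $\lambda$ with slope in $[0,1/(1-\beta)]$. So $V^\lambda(\omega)$
is convex in $\lambda$, and
\begin{equation}\label{eq:slope}
0\le V^{\lambda+t}(\omega)-V^\lambda(\omega)\le\frac{t}{1-\beta},
\qquad t\ge0.
\end{equation}

\section{Single-armed restless bandit}\label{sec:single}

Write $\omega\st\omega'$ if $\omega\cdot x\ge\omega'\cdot x$ for every
nondecreasing vector $x$; this is first-order stochastic dominance. The
monotone likelihood ratio order $\omega\mlr\omega'$ means that
$\omega_j\omega'_i\ge\omega_i\omega'_j$ for all $i<j$. A stochastic matrix is
totally positive of order two (TP2) when its rows increase in the MLR order.

Let $\spn(x)=\max_ix_i-\min_ix_i$. For beliefs $\omega,\omega'$ and any
vector $x$,
\begin{align}
(\omega-\omega')\cdot x
&=\sum_{i<j}(\omega_j\omega'_i-\omega_i\omega'_j)(x_j-x_i),\label{eq:mlr}\\
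|(\omega-\omega')\cdot x|
&\le\tfrac12\|\omega-\omega'\|_1\spn(x).\label{eq:span}
\end{align}
Both sides of \eqref{eq:mlr} equal $\sum_{i,j}\omega_j\omega'_i(x_j-x_i)$.
For \eqref{eq:span}, subtract from $x$ the midpoint of its range. By
\eqref{eq:mlr}, $\omega\mlr\omega'$ implies $\omega\st\omega'$. The following
assumption is therefore weaker than \cite[Assumption 1]{MKK}, which requires
TP2 matrices.

\begin{assum}\label{ass}
For $a=0,1$, the vector $r^a$ is nondecreasing and the rows of $P^a$ increase
in the order $\st$.
\end{assum}

\begin{definition}[Threshold type policy]
The optimal policy is of threshold type for an order on $\Pi$ if, for each
$\lambda$, every increasing chain of beliefs meets the regions $\Delta<0$,
$\Delta=0$ and $\Delta>0$ in this order, possibly omitting some of them.
\end{definition}

Let $c_a\in[0,1]$ be the Dobrushin coefficient of $P^a$, that is, half the
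largest $\ell_1$ distance between two of its rows. The constants of
\cite{MKK} are
\[
c=\max_a c_a,\quad D_\Gamma=2c_1,\quad L_R=\tfrac12\max_a\spn(r^a).
\]

\begin{theorem}[Threshold policy]\label{thm:threshold}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:margin}
d_{i+1}-d_i\ge\frac{\beta L_RD_\Gamma}{1-\beta c},\qquad 0\le i\le M-2.
\end{equation}
Then $\Delta(\omega,\lambda)\ge\Delta(\omega',\lambda)$ for all $\lambda$ and
all $\omega\st\omega'$. In particular, the optimal policy is of threshold
type for both $\st$ and $\mlr$.
\end{theorem}

\begin{proof}
Put $K=2L_R/(1-\beta c)$, so that $K=2L_R+\beta cK$ and the right side of
\eqref{eq:margin} is $\beta c_1K$. For $k\ge0$ let
\[
C(k)=\{x\in\mathbb R^M: x_i\le x_j\le x_i+k\ \text{ for all } i<j\}.
\]
This set is closed under coordinatewise maxima. By Assumption~\ref{ass} and
\eqref{eq:span}, $P^a$ maps $C(K)$ into $C(c_aK)$, and $r^a\in C(2L_R)$.

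We claim that every value iterate has the form
$V_n(\omega)=\max_{\alpha\in A}\omega\cdot\alpha$ with a finite set
$A\subset C(K)$. This is true of $V_0=0$. If it is true of $V_n$, then
\[
v:=\bigl(V_n(\Gamma_i)\bigr)_i=\max_{\alpha\in A}P^1\alpha\in C(c_1K),
\]
where the maximum is coordinatewise. The next action values are
\begin{align*}
Q_{n+1}(\omega,0)&=\max_{\alpha\in A}\,
\omega\cdot(r^0+\lambda\mathbf 1+\beta P^0\alpha),\\
Q_{n+1}(\omega,1)&=\omega\cdot(r^1+\beta v).
\end{align*}
The vectors in parentheses lie in $C(2L_R+\beta cK)=C(K)$, which proves the
claim. The difference of the two action values is
\[
\lambda+\max_{\alpha\in A}\,
\omega\cdot\bigl[(d-\beta v)+\beta P^0\alpha\bigr].
\]
Each $P^0\alpha$ is nondecreasing. So is $d-\beta v$ by \eqref{eq:margin},
since the increments of $v$ are at most $c_1K$. Hence the difference is
nondecreasing in $\omega$ for $\st$. Let $n\to\infty$.
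\end{proof}

\begin{remark}[Comparison with \cite{MKK}]\label{rem:md}
Theorem 1 of \cite{MKK} assumes
\begin{equation}\label{eq:md}
m_d:=\inf_{\substack{\omega\mlr\omega'\\ \omega\ne\omega'}}
\frac{2(\omega-\omega')\cdot d}{\|\omega-\omega'\|_1}
\ge\frac{\beta L_RD_\Gamma}{1-\beta c}.
\end{equation}
The pair $(e_{i+1},e_i)$ gives $d_{i+1}-d_i\ge m_d$. Thus \eqref{eq:md}
implies \eqref{eq:margin}, and Theorem~\ref{thm:threshold} contains that
result.
\end{remark}

\subsection{Birth-death and Restart Models}

Theorems 2 and 3 of \cite{MKK} are special cases.

\begin{corollary}
Under Assumption~\ref{ass}, the conclusion of Theorem~\ref{thm:threshold}
holds in each of the following models.
\begin{enumerate}
\item $M=3$, the rows of $P^a$ are $(1-p_a,p_a,0)$, $(q_a,1-p_a-q_a,p_a)$ and
$(0,q_a,1-q_a)$, and
\[
m_d\ge\frac{2\beta(1-\min\{p_1,q_1\})L_R}
{1-\beta(1-\min\{p_0,q_0,p_1,q_1\})}.
\]
\item All rows of $P^1$ are equal and $d$ is nondecreasing.
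\end{enumerate}
\end{corollary}

\begin{proof}
In the first model any two rows of $P^a$ share mass at least
$\min\{p_a,q_a\}$, so $c_a\le1-\min\{p_a,q_a\}$. In the second,
$D_\Gamma=0$. In both cases \eqref{eq:margin} follows.
\end{proof}

\section{Whittle Index Policy}\label{sec:index}

Assumption~\ref{ass} is not imposed in this section.

\begin{definition}[Indexability and Whittle index]
Let $\mathcal B(\lambda)=\{\omega:\Delta(\omega,\lambda)\ge0\}$. The arm is
indexable if $\mathcal B(\lambda)$ grows monotonically from $\emptyset$ to
$\Pi$ as $\lambda$ runs through $\mathbb R$. Its Whittle index is then
$W(\omega)=\inf\{\lambda:\omega\in\mathcal B(\lambda)\}$.
\end{definition}

The subsidy sensitivity is
$G_\lambda(\omega)=\partial V^\lambda(\omega)/\partial\lambda$. For each
$\omega$ it exists at all but countably many $\lambda$, by convexity.
Consider the condition
\begin{equation}\label{eq:lip}
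|G_\lambda(\omega)-G_\lambda(\omega')|\le L\|\omega-\omega'\|_1,
\end{equation}
required for all $\lambda,\omega,\omega'$ at which both derivatives exist.
Requiring it also of chosen subgradients at the other points would only
strengthen it. Theorem 4 of \cite{MKK} assumes \eqref{eq:lip} with
$L=\beta/(2(1-\beta))$, together with
\begin{equation}\label{eq:D}
\beta^2D_{\Gamma,\tau}\le2(1-\beta),
\end{equation}
where
$D_{\Gamma,\tau}=\sup_\omega\sum_i\omega_i\|\Gamma_i-\tau(\omega)\|_1$.
It concludes that $\Delta$ is nondecreasing in $\lambda$ and that the arm is
indexable. We allow any $L$ and drop \eqref{eq:D}.

Let $h=(I-\beta P^1)^{-1}r^1$ be the value vector of the policy that always
plays, and put
\[
w=h-r^0-\beta P^0h,\qquad \lambda_0=\min_iw_i.
\]

\begin{theorem}[Indexability]\label{thm:index}
If \eqref{eq:lip} holds with some finite $L$, then
$\Delta(\omega,\lambda)=\lambda-\lambda_0$ for all $\omega$ and $\lambda$.
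In particular, $\Delta$ is increasing in $\lambda$ and the arm is indexable.
\end{theorem}

\begin{proof}
Substituting the trial function $\omega\cdot h+k$ for $V^\lambda$ in
\eqref{eq:Q0} and \eqref{eq:Q1} gives
\begin{equation}\label{eq:trial}
Q^\lambda(\omega,1)=\omega\cdot h+\beta k,\qquad
\Delta(\omega,\lambda)=\lambda-\omega\cdot w.
\end{equation}
So the trial function is $V^\lambda$, and \eqref{eq:trial} is exact, whenever
$(1-\beta)k=(\lambda-\omega\cdot w)^+$ for all $\omega$. Such a $k$ exists if
$\lambda\le\lambda_0$, and it exists for every $\lambda$ if the entries of
$w$ are equal. It remains to show that they are equal.

Let $g(\omega)$ be the right derivative of $V^\lambda(\omega)$ at
$\lambda_0$. By convexity it is the limit of $G_\lambda(\omega)$ as
$\lambda\downarrow\lambda_0$ outside a countable set. So $g$ inherits the
bound \eqref{eq:lip} and is continuous on $\Pi$. Let $m=\max_\Pi g$.

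At a vertex $e_j$ with $w_j=\lambda_0$, the passive action is optimal for the
subsidy $\lambda_0$. Hence, for $t>0$,
\[
V^{\lambda_0+t}(e_j)\ge Q^{\lambda_0+t}(e_j,0)\ge V^{\lambda_0}(e_j)+t,
\]
and so $m\ge1$. Suppose that the entries of $w$ are not all equal. Then every
$\omega$ with positive coordinates has $\Delta(\omega,\lambda_0)<0$. By
continuity in $\lambda$, the active action stays optimal at $\omega$ for
$\lambda$ near $\lambda_0$, and \eqref{eq:Q1} gives
\[
g(\omega)=\beta\sum_i\omega_i\,g(\Gamma_i)\le\beta m.
\]
These beliefs are dense in $\Pi$, so $m\le\beta m$. This contradicts $m\ge1$.
\end{proof}

The proof also identifies the arms to which the theorem applies.

\begin{corollary}\label{cor:constant}
The following are equivalent:
(i) \eqref{eq:lip} holds with some finite $L$;
(ii) the entries of $w$ are equal;
(iii) the arm is indexable and its Whittle index is constant.
\end{corollary}

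\begin{proof}
We have shown (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under (ii),
$V^\lambda(\omega)=\omega\cdot h+(\lambda-\lambda_0)^+/(1-\beta)$, so (i)
holds with $L=0$. If (ii) fails, the vertex $e_j$ first enters the passive
set at $\lambda_0$, while a belief with positive coordinates enters it
strictly later. So (iii) fails.
\end{proof}

\begin{remark}[Lemma 6 of \cite{MKK}]
That lemma asserts \eqref{eq:lip} in general. However, $P^0=P^1$ gives
$w=-d$, and then \eqref{eq:lip} fails for every nonconstant $d$. The proof in
\cite{MKK} compares only beliefs that have the same first activation time,
and $G_\lambda$ can jump between such regions. The local bound
\cite[Theorem 5]{MKK} is not affected; Appendix~\ref{app:local} gives a short
proof of it.
\end{remark}

It is natural to ask whether \eqref{eq:D} implies indexability by some other
argument. This would cover every arm with $\beta\le(\sqrt5-1)/2$, as claimed
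in \cite{MKK}. The next result shows that it does not, and determines which
upper bounds on $D_{\Gamma,\tau}$ suffice.

\begin{proposition}[Admissible discount factor]\label{prop:beta}
\leavevmode
\begin{enumerate}
\item If $\beta\le1/2$ or $D_{\Gamma,\tau}=0$, the arm is indexable.
\item For every $\beta\in(1/2,1)$ there are non-indexable three-state arms
with arbitrarily small $D_{\Gamma,\tau}$. They have TP2 transition matrices
and nondecreasing $r^0$, $r^1$ and $d$, and they satisfy \eqref{eq:md}.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:beta} contains the proof. The case $\beta\le1/2$ is the
known criterion of \cite{Liu,AM}, included for completeness.

\section{Numerical Example}\label{sec:example}

Take $\beta=3/4$, $r^0=(0,\,0.2082,\,1)$, $r^1=(0,0,0)$ and
\[
P^0=\begin{bmatrix}0.84&0&0.16\\0.84&0&0.16\\0.64&0&0.36\end{bmatrix},\quad
P^1=\begin{bmatrix}1&0&0\\0.8&0&0.2\\0.8&0&0.2\end{bmatrix}.
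\]
This is the arm of Appendix~\ref{app:beta} with $\varepsilon=1/5$. It
satisfies \eqref{eq:md}, so its optimal policy is of threshold type at every
subsidy. It also satisfies \eqref{eq:D}, since
$\beta^2D_{\Gamma,\tau}\le0.45$. Yet \eqref{eq:cross} gives the exact values
\[
\Delta(e_1,-0.20)=0.0082,\qquad \Delta(e_1,-0.19)=-0.0082.
\]
The belief $e_1$ thus leaves the passive set as the subsidy rises. Playing at
$e_1$ leads to a belief where the arm rests forever, whereas resting at $e_1$
most likely leads to playing forever. A larger subsidy therefore favors
playing. The sign of the subsidies is immaterial: with $r^1=(1,1,1)$ the same
values occur at $0.80$ and $0.81$.

\section{Conclusion}\label{sec:conclusion}

The threshold theorem of \cite{MKK} reduces to the invariance of one set of
vectors under value iteration. Its indexability theorem reduces to a maximum
principle at one subsidy. Both proofs work for any finite number of states.
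The Lipschitz hypothesis of the second theorem forces a constant index and
cannot be omitted. For $\beta>1/2$, total positivity, threshold structure and
a small $D_{\Gamma,\tau}$ do not together guarantee indexability, so a
criterion in that range needs some further property of the model.

\appendices

\section{Proof of Proposition~\ref{prop:beta}}\label{app:beta}

\textbf{Part 1.} If $\beta\le1/2$ and $t\ge0$, then \eqref{eq:slope} gives
\[
\Delta(\omega,\lambda+t)-\Delta(\omega,\lambda)
\ge t-\frac{\beta t}{1-\beta}\ge0.
\]
If $D_{\Gamma,\tau}=0$, then $\Gamma_i=\tau(\omega)$ whenever $\omega_i>0$,
so $\Delta(\omega,\lambda)=\lambda+\omega\cdot d$. In both cases
$\mathcal B(\lambda)$ is nondecreasing. It is empty for $\lambda<\lambda_0$
by \eqref{eq:trial}. Now put $h^0=(I-\beta P^0)^{-1}r^0$. The trial function
$\omega\cdot h^0+\lambda/(1-\beta)$ is reproduced by \eqref{eq:Q0} and gives
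\[
\Delta(\omega,\lambda)=\lambda+\omega\cdot(h^0-r^1-\beta P^1h^0).
\]
For large $\lambda$ this is positive on $\Pi$. The trial function is then
$V^\lambda$, and $\mathcal B(\lambda)=\Pi$.

\textbf{Part 2.} Fix $\beta\in(1/2,1)$. For $\varepsilon>0$ put
\[
p=\varepsilon-\varepsilon^2,\quad \kappa=2\beta-1-\beta^2p,\quad
\theta=\varepsilon+\tfrac12\kappa\varepsilon^2.
\]
Take $\varepsilon\le1/4$ small enough that $\kappa>0$ and
$\beta(1+\varepsilon)\le1$. Then $\varepsilon<\theta<1/2$. Write
$b(x)=(1-x,0,x)$, and let $r^0=(0,\theta,1)$, $r^1=(0,0,0)$ and
\[
P^0=\begin{bmatrix}b(p)\\b(p)\\b(p+\varepsilon)\end{bmatrix},\qquad
P^1=\begin{bmatrix}b(0)\\b(\varepsilon)\\b(\varepsilon)\end{bmatrix}.
\]

\emph{The hypotheses hold.} The vectors $r^0$, $r^1$ and $d$ are
nondecreasing. Both matrices are TP2, since $b(y)\mlr b(x)$ for $y\ge x$.
All rows have the form $b(x)$ with $0\le x\le2\varepsilon$, so
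$D_{\Gamma,\tau}\le4\varepsilon$. If $\omega\mlr\omega'$, then
$z=\omega-\omega'$ has $z_0\le0\le z_2$ and $z_1=-z_0-z_2$. Thus
\[
z\cdot d=\theta|z_0|+(1-\theta)|z_2|\ge\tfrac12\theta\|z\|_1,
\]
and $m_d\ge\theta$. Since $L_R=1/2$ and $c_0=c_1=\varepsilon$, the right side
of \eqref{eq:md} is $\beta\varepsilon/(1-\beta\varepsilon)\le\varepsilon$.
So \eqref{eq:md} holds.

\emph{The arm is not indexable.} Let $\lambda=-\varepsilon+(1-\beta)u$ with
$0\le u\le\varepsilon^2$. Since $\tau(b(x))=b(p+\varepsilon x)$, neither
action leads out of the segment $\{b(x):0\le x\le\varepsilon\}$. On this
segment the active reward is $0$ and the passive reward is
$x+\lambda\le(1-\beta)u$. Hence $0\le V^\lambda\le u$ there. The belief
$b(\varepsilon)$ is fixed by $\tau$, and resting there forever earns $u$. So
$V^\lambda(b(\varepsilon))=u$.

For $0\le x\le p$,
\[
Q^\lambda(b(x),0)\le p+\lambda+\beta u=u-\varepsilon^2\le0,
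\]
while $Q^\lambda(b(x),1)\ge0$. The active action is therefore optimal, and
\[
V^\lambda(b(x))=\beta\bigl[(1-x)V^\lambda(b(0))+xu\bigr].
\]
Taking $x=0$ and then $x=p$ gives $V^\lambda(b(0))=0$ and
$V^\lambda(b(p))=\beta pu$. Consequently
\begin{equation}\label{eq:cross}
\Delta(e_1,\lambda)=\theta+\lambda+\beta^2pu-\beta u
=\kappa\bigl(\tfrac12\varepsilon^2-u\bigr).
\end{equation}
This is positive at $u=0$ and negative at $u=\varepsilon^2$, although
$\lambda$ increases with $u$.\qed

\section{The Local Bound on Subdifferentials}\label{app:local}

Fix $\lambda$ and $U\subseteq\Pi$, and let $H_\phi(\omega)$ be the expected
discounted passive time of a policy $\phi$. Theorem 5 of \cite{MKK} assumes a
single family $\Phi^\star$ of history-based policies, each with a fixed first
action, such that
\[
\partial_\lambda V^\lambda(\omega)
=\conv\{H_\phi(\omega):\phi\in\Phi^\star\},\qquad\omega\in U.
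\]
It concludes that the sets at $\omega,\omega'\in U$ are within Hausdorff
distance $\frac{\beta}{2(1-\beta)}\|\omega-\omega'\|_1$ of each other.

To see this, condition on the initial state to write
$H_\phi(\omega)=\omega\cdot\eta_\phi$. The first action does not depend on
that state, so $\spn(\eta_\phi)\le\beta/(1-\beta)$. The same bound holds on
$E=\conv\{\eta_\phi:\phi\in\Phi^\star\}$, and
$\partial_\lambda V^\lambda(\omega)=\{\omega\cdot\eta:\eta\in E\}$. Pair
$\omega\cdot\eta$ with $\omega'\cdot\eta$ and apply \eqref{eq:span}.\qed

\end{document}
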